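# Hard phases of two-dimensional quantum codes from learning parity with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical mechanical mapping identifies the optimal threshold of a quantum code, but not the cost of reaching it. We show that this cost can be prohibitive even in two dimensions, assuming that learning parity with noise (LPN) is hard. We construct strictly positive, spatially inhomogeneous Pauli noise models for the $L\times L$ toric code under which maximum likelihood decoding succeeds with probability tending to one, while no polynomial-time decoder does asymptotically better than guessing. The noise can be independent between qubits, or short-range correlated with an arbitrarily small error rate on every qubit. If LPN is exponentially hard, tensor network decoders for these models need bond dimension $2^{\Omega(L/\log L)}$. Moving the inhomogeneity into the code, we obtain for every $p_1>0$ a family of geometrically local 2D stabiliser codes whose optimal threshold under iid depolarising noise is at least $18.9\%$, but for which, assuming LPN, no efficient decoder has a threshold above $p_1$.

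---

The threshold of a quantum code is defined by the maximum likelihood (ML) decoder, with no limit on its running time. Dennis, Kitaev, Landahl and Preskill [1] related this threshold to a phase transition in a disordered spin model, and Chubb and Flammia [2] extended the relation to all stabiliser codes and to locally correlated Pauli noise. Thresholds found in this way are used as targets for practical decoders. This presumes that an efficient decoder can get close to them.

In two dimensions the evidence has been encouraging. The tensor network decoder of Bravyi, Suchara and Vargo [3] is close to optimal in simulations at small bond dimension. Chubb and Flammia generalised it to 2D codes with locally correlated noise, and posed the problem of proving guarantees for the approximation. The weakest useful guarantee would be that some polynomial-time decoder succeeds throughout the ordered phase. A regime in which inference is possible but intractable is known as a *hard phase* [4], so the question is whether local 2D codes with local noise can have one.

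Existing complexity results leave this open. ML decoding is #P-hard for general stabiliser codes [5], and Fischer and Miyake [6] proved the same for the surface code with qubit-dependent noise. Minimum-weight decoding of the colour code, and of the surface code with general Pauli errors, is NP-hard [7, 8], even up to a polynomial additive error [9]. These results concern specially chosen syndromes. As Ref. [6] stresses, they are compatible with efficient decoders that succeed on almost every syndrome which actually occurs. Khesin et al. [10] proved average-case hardness from LPN, but for random stabiliser codes, which have no locality. We know of no earlier average-case hardness result for a topological code.

### Summary of main results

We show that hard phases exist in two dimensions, assuming that LPN [11] with linearly many samples is hard at every constant noise rate. Syndrome measurements are perfect throughout. In each setting below the ML decoder fails with probability $O(L^{-3})$, along an infinite sequence of linear sizes $L$. This half of each statement is unconditional.

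Our first setting is the toric code with independent noise. We dephase or depolarise a known set of qubits of arbitrarily small density, and apply weak depolarising noise everywhere. Every efficient decoder then succeeds with probability at most $1/16+o(1)$, the value achieved by guessing the logical class. This holds for an open set of single-qubit channels, and survives additional weak correlated errors (Theorem 2).

Short-range correlations remove the need for very noisy qubits. The same conclusion holds for a strictly positive noise model that factors over regions of constant size, with an arbitrarily small error rate on every qubit (Theorem 3). These models are drawn from an efficiently samplable ensemble. With regions of logarithmic size we obtain a single explicit model, which stays hard after unlimited precomputation (Theorem 4).

Finally we take the noise to be iid depolarising and vary the code. We obtain local 2D stabiliser codes whose optimal threshold is arbitrarily close to the best possible for any stabiliser code, while the threshold of every efficient decoder is below any prescribed positive value (Theorem 5).

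Under LPN, therefore, the problem of Ref. [2] has no positive solution in general. Under exponential LPN, the cost $2^{O(L)}$ of exact tensor network contraction is optimal up to a logarithm in the exponent. In all our examples either the noise or the code is spatially inhomogeneous. We make no claim about the standard toric code under iid noise.

The construction draws a random linear code in the plane, using strings of $X$, $Y$ and $Z$ errors as wires. Such wires appear in the worst-case reductions of Refs. [6–8], and a noiseless planar layout of a code-based one-way function was given in Ref. [12]. Our wires must withstand two opposite defects at constant density: extra errors, which threaten the ML decoder, and incomplete dephasing, which leaks information to an efficient one. We suppress both by thickening the wires, except at isolated necks through which the background noise enters as the LPN noise. The analysis uses the cluster counting of Refs. [1, 13] and the percolation picture of lost qubits [14].

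Section I fixes notation, Section II builds the network of wires, and Section III proves that any code realising it is in a hard phase. Sections IV–VI give the realisations, and Section VII treats tensor network decoders.

## I. Preliminaries

We write Paulis additively and modulo phase, so that the single-qubit Paulis form $\mathcal P=\{0,X,Y,Z\}\cong\mathbb F_2^2$. A decoder *succeeds* if its output differs from the error by a stabiliser. The ML decoder maximises the probability of success. Depolarising noise of rate $p$ applies each of $X,Y,Z$ with probability $p/3$.

### A. Chains

Let $\Gamma_N$ be the periodic $N\times N$ square grid. Each vertex *owns* the two edges leaving it rightwards and upwards. Distances are in the maximum norm, and vertices at distance one are *$\ast$-adjacent*.

A *chain* $z$ assigns an element $z_e\in\mathcal P$ to each edge. Its boundary is $\partial z(v)=\sum_{e\ni v}z_e$, and it is a *cycle* if $\partial z=0$. The *class* $[z]\in\mathcal P^2$ of a cycle records its sums across a vertical and a horizontal cut of the torus. It does not depend on where the cuts are placed. Two chains are *homologous* if their sum is a cycle of class zero. On a connected subgraph, every function on the vertices with sum zero is the boundary of a chain, and this chain is unique if the subgraph is a tree.

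If $N=nW$, we can divide $\Gamma_N$ into $W\times W$ *cells* indexed by the vertices of $\Gamma_n$. For an edge $t$ of $\Gamma_n$, let $\pi(z)_t$ be the sum of $z$ over the edges joining the two corresponding cells. Then
$$
\partial\pi(z)(u)=\sum_{v\in\text{cell }u}\partial z(v), \tag{1}
$$
and $\pi$ maps cycles to cycles of the same class.

### B. Noise

A random set $\Phi$ is *$\delta$-sparse* if $\Pr(S\subseteq\Phi)\le\delta^{|S|}$ for every set $S$. The union of two independent $\delta$-sparse sets is $2\delta$-sparse.

We will need to split a Bernoulli error off a strictly positive distribution. Let $p$ be a distribution on the Paulis of some qubits, with all values at least $\eta\in(0,1/2)$, and let $B\ne0$ be one of these Paulis. Then
$$
p'(\sigma)=\frac{(1-\eta)p(\sigma)-\eta\,p(\sigma+B)}{1-2\eta} \tag{2}
$$
is a probability distribution, since its numerator is at least $p(\sigma)-\eta$. Sampling from $p'$ and independently adding $B$ with probability $\eta$ reproduces $p$.

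### C. Learning parity with noise

Let $G'\in\mathbb F_2^{4\kappa\times\kappa}$ and $x\in\mathbb F_2^\kappa$ be uniformly random, and let $\zeta$ have independent Bernoulli($\eta$) entries. The LPN problem is to distinguish $(G',G'x+\zeta)$ from $(G',y')$ with $y'$ uniformly random.

**Definition 1** (LPN assumptions). The *LPN assumption* states that, for each constant $\eta\in(0,1/2)$, every family of randomised circuits of polynomial size has distinguishing advantage $\kappa^{-\omega(1)}$. The *exponential LPN assumption* states that the same holds for circuits of size $2^{\alpha\kappa}$, for some $\alpha=\alpha(\eta)>0$.

This is the decision form of decoding a random linear code of constant rate, for which all known algorithms take exponential time (see Ref. [10]). Our reduction uses the decoder as a black box, so if the assumptions hold for quantum circuits then so do our conclusions.

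## II. The network

Fix an even integer $k\ge10$, put $M=2k$, and let $G\in\mathbb F_2^{M\times k}$. We call $G$ *good* if $Gr$ has weight greater than $k/5$ for every $r\neq0$. By a union bound, a uniformly random $G$ fails to be good with probability at most
$$
2^k\,2^{-M}\,2^{Mh(1/10)}\le2^{-k/20}, \tag{3}
$$
where $h$ is the binary entropy.

### A. Thin wires

We first represent $G$ on $\Gamma_n$, with $n=M+8$. Some edges $t$ will be *wires*, carrying a label $a_t\in\{X,Y,Z\}$, and the others have $a_t=0$. A chain $c$ is *admissible* if $c_t\in\{0,a_t\}$ for every $t$. Vertices have coordinates $(x,y)\in\mathbb Z_n^2$.

The wires labelled $X$ form a tree, the *comb*. Its spine runs from $(1,k+1)$ to $(M+7,k+1)$. Its teeth run from $(x,1)$ to $(x,k+1)$, for $x\in\{1,\dots,M+1,M+4,M+7\}$. For $1\le j\le M$, the top edge $t_j$ of tooth $j$ is *marked*.

The remaining wires form $k$ closed *strands*. Strand $i$ is the horizontal loop $y=i$, except that strands 1 and 2 make a detour around the torus. With $x_1=M+2$ and $x_2=M+5$, the edge from $(x_i,i)$ to $(x_i+1,i)$ is replaced by the path which goes up to $(x_i,n)=(x_i,0)$, one step right, and up again to $(x_i+1,i)$.

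The teeth cut each strand into arcs. Each arc of strand $i$ is labelled $Y$ or $Z$ as follows.

- The arc from tooth $M+7$ to tooth 1 is labelled $Y$ if $i=3$, and $Z$ otherwise.
- At tooth $j\le M$, the label changes exactly when $G_{ji}=1$.
- The arc from tooth $M+1$ to tooth $M+4$ is labelled $Z$ if $i=1$, and $Y$ otherwise.
- The arc from tooth $M+4$ to tooth $M+7$ is labelled $Y$ if $i=2$, and $Z$ otherwise.

Two strands meet only where a detour crosses another strand. These crossings lie off the comb, and by the last two rules the strands have different labels there. The positions of the wires do not depend on $G$.

**Lemma 1** (Admissible cycles). *There is a linear bijection $r\mapsto c(r)$ from $\mathbb F_2^k$ to the admissible cycles, with $c(r)_{t_j}=(Gr)_jX$ and*
$$
[c(r)]=\lambda(r):=\Big(r_3Y+\sum_{i\ne3}r_iZ,\ \ r_1Z+r_2Y\Big). \tag{4}
$$
*The map $\lambda$ is onto $\mathcal P^2$.*

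*Proof.* We claim that an admissible cycle uses all or none of the edges of each strand. At a crossing of two strands, consecutive edges of a strand are used together because $Y$ and $Z$ are linearly independent. At any other vertex, the same follows by reducing $\partial c=0$ modulo $X$.

Let $r_i\in\mathbb F_2$ record whether strand $i$ is used. For any $r$, the strands contribute $r_iX$ to the boundary at each vertex where strand $i$ changes label. These vertices lie on the comb, and each strand has an even number of them. As the comb is a tree, exactly one $\{0,X\}$-valued chain on it cancels this boundary. Its value on $t_j$ is the total boundary on the tooth below, namely $\sum_iG_{ji}r_iX$.

The comb avoids the cuts between coordinates $n-1$ and $0$, and reading off the strands at these cuts gives Eq. (4). The four linear forms appearing there are independent. ∎

### B. Thick wires

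Fix a constant $A\ge5$ and set
$$
w=\lceil6\log_2k\rceil,\qquad R=\lceil Aw\rceil,\qquad W=2R+1,\qquad N=nW=\Theta(k\log k).
$$
Divide $\Gamma_N$ into cells of side $W$. The *hub* of a cell is the set of vertices within distance $w$ of its centre.

Each wire $t$ becomes a *tube* $V_t$. We describe it in coordinates in which the wire runs from the centre $(0,0)$ to the centre $(W,0)$, so that the two cells meet between $x=R$ and $x=R+1$. If $t$ is unmarked, $V_t$ is the rectangle $[-w,W+w]\times[-w,w]$. If $t$ is marked, we keep only the vertices of this rectangle with
$$
|y|\le d(x):=\operatorname{dist}(x,\{R,R+1\}).
$$
The two halves of the marked tube $V_{t_j}$ are then joined by a single edge, the $j$th *neck*. Every tube contains the hubs at its ends, and distinct tubes meet only in hubs.

We attach subgroups of $\mathcal P$ to the vertices and edges of $\Gamma_N$. Let $H_v$ be generated by the labels of the tubes containing $v$. Let $H_e$ be generated by the labels of the tubes containing both ends of $e$, except that $H_e=0$ on the necks. In our noise models the error on $e$ will be close to uniform on $H_e$. The next lemma controls the places where it is not.

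**Definition 2** (Tame sets). Let $\Phi$ be a set of vertices. A nonempty $\ast$-connected set $S$ is *heavy* if $|S\cap\Phi|\ge|S|/8$. A neck is *spoilt* if some heavy set $S$ comes within distance $2|S|$ of it. We call $\Phi$ *tame* if every heavy set has fewer than $w/2$ vertices and at most $k/10$ necks are spoilt.

**Lemma 2** (Sparse sets are tame). *There is an absolute constant $\delta_0>0$ such that every $\delta_0$-sparse set is tame with probability $1-O(N^{-3})$.*

*Proof.* The $\ast$-adjacency graph has degree 8, so a vertex lies in at most $(8\mathrm e)^s<22^s$ $\ast$-connected sets of size $s$. Disjoint sets $S_1,\dots,S_m$ are all heavy with probability at most $\prod_i(2\delta_0^{1/8})^{|S_i|}$. Put $\theta=44\delta_0^{1/8}$, and choose $\delta_0$ so that
$$
\theta':=\sum_{s\ge1}30s^2\theta^s\le2^{-30}.
$$
In particular $\theta\le1/4$. A heavy set of size at least $w/2$ then exists with probability at most $2N^22^{-w}=O(N^{-3})$.

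A smaller heavy set which spoils a neck lies within distance $3w/2$ of it. Necks are at least $W>10w$ apart, so such sets are disjoint for different necks. At most $30s^2$ vertices lie within distance $2s$ of a neck. Any $m$ given necks are therefore all spoilt by small sets with probability at most $\theta'^m$. The probability that this happens for more than $k/10$ necks is at most $2^M\theta'^{k/10}\le2^{-k}$. ∎

### C. Routing around leaks

For the reduction, $\Phi$ will mark the places where dephasing has failed to act. We need the cycles of Lemma 1 to survive when these places are removed.

A tube is *crossed* if it contains a path which avoids $\Phi$ and joins the two short sides of its rectangle. Let $J$ be the set of indices of marked tubes which are not crossed, and let $G_J$ consist of the corresponding rows of $G$. We call $\Phi$ *passable* if $|J|\le k/10$, every unmarked tube is crossed, and every hub is crossed both horizontally and vertically by paths avoiding $\Phi$. Both $J$ and passability can be computed from $\Phi$ in polynomial time, without knowing $G$.

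**Lemma 3** (Routing). *Every tame set is passable. If $\Phi$ is passable and $G_Jr=0$, there is a cycle $z$ of class $\lambda(r)$, whose support touches no vertex of $\Phi$, which equals $(Gr)_jX$ on the $j$th neck and satisfies $z_e\in H_e$ elsewhere.*

*Proof.* We use planar duality [15]: if the vertices of a rectangle are open or closed, then either an open path joins its left and right sides or a closed $\ast$-path joins its top and bottom.

Let $\Phi$ be tame. An uncrossed hub or unmarked tube would contain a $\ast$-path in $\Phi$ with more than $2w$ vertices. Such a path is heavy, so this cannot happen.

Suppose a marked tube is not crossed. Close the vertices of its rectangle which lie in $\Phi$ or outside the tube. There is a self-avoiding closed $\ast$-path from top to bottom, and it visits some vertex $(x,0)$. Follow it from there for $\lfloor\min(d(x),w)/2\rfloor$ steps. After $i$ steps its position $(x',y')$ satisfies
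$$
|y'|\le i\le d(x)-i\le d(x').
$$
These vertices lie in the tube, hence in $\Phi$, and form a heavy set $S$. Tameness forces $d(x)<w$, and so $d(x)<2|S|$. The neck is therefore spoilt, which proves $|J|\le k/10$.

Now let $\Phi$ be passable. In each hub $u$ choose a vertex $o_u$ common to a horizontal and a vertical crossing. A crossing of a tube traverses both of its hubs, and so meets the transverse crossing of each. Every crossed tube $V_t$, with $t=uu'$, therefore contains a simple path $\gamma_t$ from $o_u$ to $o_{u'}$ avoiding $\Phi$. If $t$ is marked, this path uses the neck exactly once.

Since $G_Jr=0$, the cycle $c(r)$ vanishes on the uncrossed tubes. Set $z=\sum_tc(r)_t\gamma_t$. Its boundary is $\partial c(r)(u)=0$ at each $o_u$, and zero elsewhere. It has the stated values, and $\pi(z)=c(r)$ gives $[z]=\lambda(r)$. ∎

### D. Decoding around errors

For a chain $E$, call an edge *faulty* if $E_e\notin H_e$. The *fault set* of $E$ is the set of vertices which own a faulty edge.

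**Lemma 4** (Decoding). *If $G$ is good, there is a rule which, given $\partial E$, returns a chain homologous to $E$ whenever the fault set of $E$ is tame.*

*Proof.* Choose a chain $\hat F$ of smallest support subject to
$$
\partial E(v)+\partial\hat F(v)\in H_v\quad\text{for all }v. \tag{5}
$$
The restriction $F$ of $E$ to its faulty edges also satisfies Eq. (5). Let $C$ be the restriction of $F+\hat F$ to one connected component of its support, with $m$ edges and vertex set $S$. Then $\partial C(v)\in H_v$ for all $v$, so $\hat F+C$ satisfies Eq. (5) as well.

By minimality, $F$ is nonzero on at least as many of these $m$ edges as $\hat F$ is, and hence on at least $m/2$ of them. At least $m/4$ vertices of $S$ thus lie in the fault set. As $|S|\le2m$, the set $S$ is heavy, and $|S|<w/2$.

We now determine $\pi(C)$. If $S$ lies in one cell, then $\pi(C)=0$. If $S$ meets no tube, then $C$ is a cycle too small to wind around the torus, so $\pi(C)$ is a cycle of class zero.

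Otherwise $S$ meets a tube $V_t$ and more than one cell. In the coordinates of that tube, $R\ge5w$ forces $S$ into the region $|x-R|\le w$, $|y|\le3w/2$. This region meets no other tube and no other cell boundary. So $\pi(C)$ is supported on $t$, and by Eq. (1) its value is $\sum_{x\le R}\partial C(x,y)\in\{0,a_t\}$. Suppose that $t$ is marked and this value is nonzero. Then $S$ contains a tube vertex $(x,y)$ with $x\le R$. Since $S$ also reaches the other cell, $|y|\le d(x)<|S|$, and the neck is spoilt.

The chain $E+F$ takes values in the groups $H_e$, so $\pi(E+F)$ is admissible and vanishes on marked wires. Adding all the components gives
$$
\pi(E+\hat F)=c+z_0,
$$
where $z_0$ is a cycle of class zero and $c$ is an admissible chain which is nonzero on at most $k/10$ marked wires.

The boundary $\partial c$ is known from Eq. (1). Choose an admissible $\hat c$ with this boundary which is nonzero on the fewest marked wires. By Lemma 1, $c+\hat c=c(r)$ for some $r$, and $Gr$ has weight at most $k/5$. As $G$ is good, $\hat c=c$.

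Finally, return a chain $\hat E$ with $\pi(\hat E)=\pi(\hat F)+\hat c$ and $\partial\hat E=\partial E$. One exists: take any chain satisfying the first condition, and correct its boundary inside each cell, where by Eq. (1) the discrepancy sums to zero. Then $E+\hat E$ is a cycle with image $z_0$ under $\pi$, so it has class zero. ∎

## III. The hard phase

Suppose that for each $k$ and $G$ we have a stabiliser code, computable from $G$ in polynomial time, together with a Pauli noise model. A decoder is a randomised circuit which receives $G$ and the syndrome. We write $\operatorname{succ}(G)$ for its success probability, and $x_+=\max(x,0)$.

**Definition 3** (Hard phase). The family is in a *hard phase* if

1. for every good $G$, the ML decoder fails with probability $O(N^{-3})$; and
2. every decoder of polynomial size satisfies $\mathbb E_G\big(\operatorname{succ}(G)-\tfrac1{16}\big)_+=O(N^{-3})$, where $G$ is uniformly random.

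The phase is *exponentially hard* if the second statement also holds for decoders of size $2^{\alpha N/\log N}$, for some $\alpha>0$.

The following conditions connect a code to the network of Section II.

**Definition 4** (Realisation). The family *realises the network* if it has three properties.

**(R1)** Each error $E$ has an associated chain $\rho(E)$ on $\Gamma_N$, whose fault set is $\delta_0$-sparse. The syndrome determines $\partial\rho(E)$. Except with probability $O(N^{-3})$, the syndrome and any chain homologous to $\rho(E)$ suffice to decode $E$.

**(R2)** There is a constant $\eta\in(0,1/2)$ and a polynomial-time procedure of the following form. It first samples data $\omega$, with a law not depending on $G$, which determine a $\delta_0$-sparse vertex set $\Phi$. From $(G,\omega)$ it computes Paulis $B_1,\dots,B_M$ and generators of a group $D$ of Paulis, and samples a Pauli $F$. Modulo stabilisers, the noise has the law of
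$$
F+U+\sum_j\zeta_jB_j, \tag{6}
$$
where $U$ is uniform on $D$ and the $\zeta_j$ are Bernoulli($\eta$), all drawn independently.

**(R3)** Let $z$ be a cycle whose support does not touch $\Phi$, with value $y_jX$ on the $j$th neck and $z_e\in H_e$ elsewhere. Then $D+\sum_jy_jB_j$ contains a Pauli with trivial syndrome and logical class $\iota([z])$. Here $\iota$ is a fixed injective linear map from $\mathcal P^2$ to the logical classes.

The noise models below involve finitely many real probabilities. These can be built into a circuit to $k$ binary digits, at a cost of $2^{-\Omega(k)}$ in total variation, which we absorb into the error terms.

**Theorem 1** (Realisations are hard). *Property (R1) implies statement 1 of Definition 3. Under the LPN assumption, (R2) and (R3) imply statement 2, and under the exponential LPN assumption they imply its exponential form.*

*Proof.* The first claim follows from Lemmas 2 and 4 and the optimality of the ML decoder. For the second, we turn a decoder of size $T$ into an LPN distinguisher of size $T\operatorname{poly}(k)$, with $\kappa=k/2$. On input $(G',y')$ it proceeds as follows.

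1. Sample $\omega$ and compute $J$. If $\Phi$ is not passable, set $J=\emptyset$ and reject at the end.
2. Sample the rows $G_J$ uniformly. Choose $Q\in\mathbb F_2^{k\times\kappa}$ of rank $\kappa$ with $G_JQ=0$ and $\lambda Q=0$, which is possible because $k-k/10-4\ge\kappa$. For $j\notin J$, sample the row $G_j$ uniformly subject to $G_jQ=G'_j$.
3. Estimate $\operatorname{succ}(G)$ by running the decoder on $N^7$ fresh samples of the noise. Reject if the estimate is at most $1/16$.
4. Put $y_j=y'_j$ for $j\notin J$, and sample $y_j$ from Bernoulli($\eta$) for $j\in J$. Sample $F$ and $U$, and form $E'=F+U+\sum_jy_jB_j$. Accept if the decoder succeeds on $E'$.

The map $g\mapsto gQ$ is onto and $G'$ is uniform. Hence $G$ is uniform and independent of $\omega$. Let $q(G)$ be the probability of passing step 3.

By Lemmas 2 and 3, $\Phi$ is passable except with probability $O(N^{-3})$. When it is, Lemma 3 and (R3) provide, for every $r\in\ker G_J$, a Pauli
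$$
P(r)\in D+\sum_j(Gr)_jB_j
$$
with trivial syndrome and logical class $\iota(\lambda(r))$.

Suppose first that the input is an LPN sample with secret $x$, and put $r=Qx$. Then $y=Gr+\zeta$, where $\zeta$ is Bernoulli noise independent of $(G,\omega,x)$. Since $\lambda(r)=0$, the operator $P(r)$ is a stabiliser. Moreover
$$
E'+P(r)=F+U'+\sum_j\zeta_jB_j,
$$
where $U'$ is $U$ shifted by an element of $D$ that does not depend on $U$. So $U'$ is again an independent uniform element of $D$, and we have recovered Eq. (6). The acceptance probability is at least $\mathbb E[q(G)\operatorname{succ}(G)]-O(N^{-3})$.

Suppose instead that $y'$ is uniform. Condition on $G$, $\omega$, $F$ and the $y_j$ with $j\in J$. Then $E'$ is uniform on a coset of the group generated by $D$ and the $B_j$ with $j\notin J$, and this group contains every $P(r)$. If $\lambda(\ker G_J)=\mathcal P^2$, no logical class has probability above $1/16$ given the syndrome.

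If $\lambda(\ker G_J)\ne\mathcal P^2$, one of the 15 nonzero linear combinations of the components of $\lambda$ lies in the row space of $G_J$. This has probability at most $15\cdot2^{|J|-k}$. The acceptance probability is therefore at most $\mathbb E[q(G)]/16+O(N^{-3})$.

By Hoeffding's inequality, the estimate in step 3 is accurate to $N^{-3}$ except with probability $2\mathrm e^{-2N}$. The distinguishing advantage is thus at least
$$
\mathbb E\big[q(G)\big(\operatorname{succ}(G)-\tfrac1{16}\big)\big]-O(N^{-3})\ \ge\ \mathbb E\big(\operatorname{succ}(G)-\tfrac1{16}\big)_+-O(N^{-3}).
$$
Both claims follow, since $\kappa=\Theta(N/\log N)$. ∎

A hard phase also supplies fixed sequences of hard instances.

**Corollary 1** (Fixed instances). *Draw $G$ independently and uniformly for each $k$. If statement 1 of Definition 3 holds, then almost surely the ML failure probability is $O(N^{-3})$. If statement 2 holds, then almost surely every probabilistic polynomial-time algorithm has $\limsup_k\operatorname{succ}(G)\le1/16$.*

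*Proof.* The bound in Eq. (3) is summable over $k$, so almost surely all but finitely many matrices are good. For a fixed algorithm, $\sum_k(\operatorname{succ}(G)-1/16)_+$ has finite expectation, so its terms tend to zero almost surely. There are countably many algorithms. ∎

## IV. Independent noise

### A. Toric code errors as chains

We use the toric code in rotated form. Its qubits are the points of $\mathbb Z_L^2$, with $L=2N$, and the unit squares carry $X$-type and $Z$-type checks in a chessboard pattern. The $X$ part of an error is a set of diagonal segments joining centres of $Z$-type squares, and likewise for the $Z$ part. An error has trivial syndrome when both sets are cycles. The 16 logical classes are given by their two homology classes [1].

Place vertex $v$ of $\Gamma_N$ at the point $2v$. Every qubit is then a *vertex*, *edge* or *face* qubit of $\Gamma_N$, according to whether it has zero, one or two odd coordinates. Group the checks into *blocks*, each consisting of the four squares around a vertex qubit.

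An $X$ or $Z$ error on a vertex qubit flips both checks of one type in its own block. On an edge qubit it flips one check in each of the two adjacent blocks. On a face qubit it flips one check in each of two diagonally opposite blocks.

Define a linear map $\rho$ from errors to chains accordingly. It discards errors on vertex qubits and copies errors on edge qubits. It replaces an $X$ or $Z$ on a face qubit by the same Pauli along two sides of that face, joining the two affected blocks. Then $\partial\rho(E)(v)$ records the parities of the violated checks of each type in block $v$. As $\rho$ only deforms strings locally, $E\mapsto[\rho(E)]$ is an isomorphism from the logical classes to $\mathcal P^2$.

This has two consequences. First, the syndrome and a chain homologous to $\rho(E)$ determine $E$ up to stabilisers.

Second, any cycle $z$ has a *lift*: an error with trivial syndrome whose image under $\rho$ is $z$. To construct it, put $z$ on the edge qubits. Each block then has zero or two violated checks of each type, which we cancel using its vertex qubit. Only vertices touching the support of $z$ are used.

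### B. A pattern of dephased qubits

For a subgroup $H\le\mathcal P$, let $u_H$ be the uniform distribution on $H$. The five cases are no noise, complete dephasing in one of three bases, and complete depolarisation. A *$\delta$-palette* is a choice of five strictly positive distributions $p_H$ on $\mathcal P$ with
$$
p_H\ge(1-\delta)u_H\quad\text{pointwise}.
$$
The set of palettes has nonempty interior. One example is $u_H$ followed by depolarising noise of any rate $0<p\le\delta$.

**Theorem 2** (Hard phase: *independent noise*). *Assume LPN. There is a constant $\delta>0$ such that the following holds for every $\varepsilon>0$. From $G$ one can efficiently compute a subgroup $H_i$ for each qubit $i$ of a toric code of size $L=\Theta(k\log k)$, with $H_i\neq0$ for at most $\varepsilon L^2$ qubits, such that*
$$
\Pr(E)=\prod_ip_{H_i}(E_i)
$$
*is in a hard phase for every $\delta$-palette. This remains true after adding any independent, efficiently samplable error with $\delta$-sparse support. Under exponential LPN the phase is exponentially hard.*

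*Proof.* Give each edge qubit the group $H_e$, each vertex qubit in a tube the group $\mathcal P$, and all other qubits the trivial group. The tubes cover a fraction at most $2(2w+1)/W\le3/A$ of the vertices, so $A\ge3/\varepsilon$ gives the density bound.

For (R1), the set of qubits with $E_i\notin H_i$ is $2\delta$-sparse. A vertex can lie in the fault set of $\rho(E)$ only if this set contains one of five qubits: those on the two edges it owns and on the three faces bordering them. Each qubit is relevant to at most three vertices. The fault set is therefore $5(2\delta)^{1/3}$-sparse, and we choose $\delta$ to make this at most $\delta_0$. The rest of (R1) was shown above.

For (R2), write $p_H=(1-\delta)u_H+\delta p_H''$ with $p_H''$ a distribution. Let $\omega$ declare each qubit *leaked* independently with probability $\delta$. Put $v$ in $\Phi$ if its vertex qubit, or the qubit on an edge it owns, is leaked. This set is $3\delta$-sparse.

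Let $D$ be the product of the $H_i$ over unleaked qubits, let $B_j$ be $X$ on the $j$th neck qubit, and let $\eta=\min_\sigma p_0(\sigma)$. On neck qubits, sample $F$ by applying Eq. (2) to $p_0$. On other leaked qubits sample it from $p''_{H_i}$, and elsewhere set it to zero. Any additional error is added to $F$. Then Eq. (6) has the required law.

For (R3), take the lift of $z$. Apart from the necks, it acts by elements of $H_e$ on unleaked edge qubits, and on unleaked vertex qubits in tubes. It therefore lies in $D+\sum_jy_jB_j$. Theorem 1 completes the proof. ∎

With the ideal channels $u_H$ the error is uniform on a subgroup, and Gaussian elimination decodes optimally. Hardness appears as soon as any weak depolarising noise is added.

## V. Correlated noise

### A. Short-range correlations

Theorem 2 uses some qubits whose error rate is about $1/2$ or $3/4$. With correlated noise, every qubit can have a small error rate.

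**Theorem 3** (Hard phase: *correlated noise*). *Assume LPN. For every $\varepsilon\in(0,1)$ there is a constant $b$ and a family of noise models in a hard phase on the toric code, with $L=\Theta(k\log k)$, such that every qubit suffers an error with probability at most $\varepsilon$. Each model is a product over disjoint $2b\times2b$ squares of qubits, with factors taken from a fixed list of 25 strictly positive distributions. Under exponential LPN the phase is exponentially hard.*

*Proof.* Take $L=2bN$ and apply Section IV A with the finer grid $\Gamma_{bN}$. Divide this grid into $b\times b$ *tiles*, indexed by the vertices of $\Gamma_N$. Each tile has a $2b\times2b$ square of qubits, which includes those on the edges its vertices own.

Each tile selects each of its rows and columns independently with probability $\varepsilon/4$. Along a selected line, it applies independent uniformly random Paulis to the vertex qubits and to the edge qubits between them. On the edge by which the line leaves the tile, rightwards or upwards, it applies a uniformly random element of $H_e$, where $e$ is the corresponding edge of $\Gamma_N$.

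Finally every qubit suffers depolarising noise of a rate $p\in(0,\varepsilon/2]$, fixed below. The error probability of a qubit is at most $\varepsilon/2+p\le\varepsilon$. The distribution on a tile is strictly positive and depends only on two subgroups.

For (R2), let $\omega$ be the selection of lines. Put a tile in $\Phi$ if it shares no selected row with its right neighbour, or no selected column with its upper neighbour. This has probability at most $\beta=2(1-\varepsilon^2/16)^b$. As $N$ is even, these events are independent among tiles with the same coordinate parities. Hence $\Phi$ is $\beta^{1/4}$-sparse, and we fix $b$ to make $\beta^{1/4}\le\delta_0$.

Let $D$ be the group of Paulis applied along the selected lines. Let $B_j$ be $X$ on the edge qubit where the first shared line crosses the $j$th neck, using an arbitrary line if none is shared. Let $F$ be the depolarising noise with the $B_j$ split off by Eq. (2), at $\eta=p/3$.

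For (R3), place each nonzero $z_e$ on the fine edge where the first shared line passes between the two tiles. A tile outside $\Phi$ has both a selected row and a selected column, so its selected lines form a connected graph. Since $\partial z=0$, we can complete these edges along the selected lines to a cycle of $\Gamma_{bN}$ with class $[z]$. Its lift lies in $D+\sum_jy_jB_j$.

For (R1), compose the map of Section IV A with the coarse-graining from $\Gamma_{bN}$ to $\Gamma_N$. An edge of $\Gamma_N$ can be faulty only if the depolarising noise hits one of the $2b+1$ edge and face qubits along the corresponding side of a tile. Each qubit is again relevant to at most three vertices. The fault set is therefore $(4b+2)p^{1/3}$-sparse, and we fix $p$ to make this at most $\delta_0$. Theorem 1 now applies. ∎

### B. An explicit model

So far the decoder has had only polynomial time to study the matrix $G$ which specifies the noise. One might hope to escape by unlimited precomputation, for instance by training a neural network on the device. This fails if the noise draws $G$ afresh each time, which needs only correlations of logarithmic range.

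**Theorem 4** (Hardness after precomputation). *Assume LPN. Fix a $\delta$-palette, and let $\mu$ be the average of the product distribution in Theorem 2 over uniformly random $G$. Then $\mu$ is strictly positive and factors over disjoint regions of diameter $O(\log L)$. Under $\mu$ the ML decoder fails with probability $O(L^{-3})$, while every family of polynomial-size circuits succeeds with probability at most $1/16+O(L^{-3})$.*

*Proof.* Only the labels of the wires from $(j,i)$ to $(j+1,i)$, for $1\le j\le M$ and $1\le i\le k$, depend on $G$. These labels are independent and uniform on $\{Y,Z\}$, and they determine $G$. Both ends of such a wire lie on the comb, so $H_e=\mathcal P$ inside its hubs whatever its label. Each label thus affects only the rest of its own tube, which proves the factorisation. The bound on circuits is a special case of Theorem 2.

It remains to read the labels from the syndrome. Outside the hubs of such a tube $V_t$, choose $w^2$ interior vertices at mutual distance at least two. The value $\partial\rho(E)(v)$ depends on the eight qubits surrounding the vertex qubit, so these values are independent given $G$. If none of the eight is leaked, the value is uniform on $\{0,a_t\}$.

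The true label therefore appears with probability at least $1/2-4\delta$, and the other label with probability at most $8\delta$. Our choice of $\delta$ is far below $1/48$, so by Hoeffding's inequality the more frequent label is correct except with probability $\mathrm e^{-\Omega(w^2)}$. A union bound over the $2k^2$ wires recovers $G$. Eq. (3) and Theorem 2 then give the bound on ML decoding. ∎

## VI. Depolarising noise

We now make the noise iid and store the network in the code. Let $p_*$ be the supremum of the depolarising rates $p<3/4$ at which there are stabiliser codes with one logical qubit and arbitrarily small ML failure probability. No family of stabiliser codes has a threshold above $p_*$, and the hashing bound [16] gives $p_*>0.189$.

**Theorem 5** (Hard phase: *iid noise*). *Assume LPN, and let $0<p_1<p_2<p_*$. There is a sequence of stabiliser codes on the grids $\Gamma_N$, with a bounded number of qubits per edge, generators of bounded range, four logical qubits and distance at least $N$, such that under iid depolarising noise of rate $p$:*

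1. *for every $p\le p_2$, the ML decoder fails with probability $O(N^{-3})$;*
2. *for every rational $p\in[p_1,3/4]$, every probabilistic polynomial-time algorithm, given the code and the syndrome, succeeds with probability at most $1/16+o(1)$.*

*Proof.* Take two copies of the toric code with qubits on the edges of $\Gamma_N$ and $Z$-type checks on its vertices. Identify the four $X$-type Paulis on the two qubits of an edge with $\mathcal P$. The $X$ part of an error is then a chain, the vertex checks measure its boundary, and classes of cycles correspond to the 16 $X$-type logical classes.

Fix a small $\delta\le\delta_0/2$. We use two inner codes of the same odd length $b$, each encoding one qubit. The first has ML failure probability at most $\delta$ at rate $p_2$. The same bound holds at lower rates, since a decoder can simulate extra noise. Padding with ancillas lets us take $b$ as large as we wish.

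The second is the repetition code with checks $X_iX_{i+1}$ and logical operator $\bar X=X_1$. We take $b$ so large that majority voting corrects its phase flips with probability at least $1-\delta$ for all $p\le p_2$, and that $2(1-2p_1/3)^b\le\delta$.

On each edge $e$, choose a basis $h_1,h_2$ of $\mathcal P$ which contains a basis of $H_e$. Apply CNOT gates which turn $h_1,h_2$ into the $X$ operators of the two qubits. Encode qubit $i$ in the repetition code if $h_i\in H_e$, and in the first code otherwise. The concatenated code has the stated locality, dimension and distance.

We check (R1) for $p\le p_2$. Decode the inner codes, and let $\rho(E)$ be the $X$ part of the residual error on the two toric codes. Independently on each edge, except with probability $2\delta$, this residual has $X$ part in $H_e$ and trivial $Z$ part. So the fault set is $4\delta$-sparse. We take $\delta$ small enough that $4\delta\le\delta_0$ and that minimum-weight matching corrects the $Z$ part with failure probability $\mathrm e^{-\Omega(N)}$ [1].

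We check (R2) for $p_1\le p\le3/4$. With probability at least $1-\delta$, each repetition block on a given edge contains a $Y$ or $Z$ error. Exchanging $Y$ and $Z$ at the first such qubit of a block preserves probabilities, and adds $\bar X$ modulo stabilisers. Modulo stabilisers, the error on the edge thus has a law of the form $(1-\delta)\mu_e+\delta\mu_e'$, where $\mu_e$ is invariant under the encoded group $H_e$.

Let $\omega$ declare each edge leaked independently with probability $\delta$, and let $\Phi$ be the set of vertices which own a leaked edge. Let $D$ be generated by the encoded groups $H_e$ of the unleaked edges. Away from the necks, sample $F$ from $\mu_e'$ on leaked edges and from $\mu_e$ on the others. Adding $U$ does not change this law. On the $j$th neck let $B_j$ be the encoding of $X\in\mathcal P$, and use Eq. (2) with $\eta=(p_1/3)^{2b}$.

Property (R3) holds by encoding the $X$-type operator $z$. Now apply Theorem 1 and Corollary 1 at $p_2$ and at the countably many rational rates in $[p_1,3/4]$. Statement 1 for smaller rates follows by simulating extra noise. ∎

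If $p$ is small compared with $1/b$, each edge is free of errors with probability close to one, and matching decodes these codes efficiently. As $p$ increases from zero to $3/4$, they therefore pass through easy, hard and uncorrectable regimes.

## VII. Tensor network decoding

The product models of Theorems 2 and 3 are strictly positive factored distributions in the sense of Ref. [2], built from finitely many factors of bounded size. Their statistical mechanical Hamiltonians have couplings of bounded range and strength. The corresponding tensor networks can be contracted exactly, row by row, with $2^{O(L)}$ operations.

**Corollary 2** (Bond dimension). *Consider any decoder for these models which has a bond dimension $\chi$ and runs in time polynomial in $L$ and $\chi$. Assuming LPN, its success probability averaged over $G$ is at most $1/16+O(L^{-3})$ whenever $\chi$ is polynomial in $L$. Assuming exponential LPN, the same holds for $\chi\le2^{\alpha L/\log L}$, for some $\alpha>0$.*

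*Proof.* Such a decoder is a circuit of size polynomial in $L$ and $\chi$, so Theorems 2 and 3 apply. ∎

This covers the matrix product state, transfer matrix and renormalisation schemes proposed in Ref. [2].

Two features of these results cannot be removed. The first is the correlation between $X$ and $Z$ errors in Theorem 2. Without it the model splits into two Ising models on a torus, whose partition functions are computable in polynomial time by Pfaffians [3, 17]. The second is the computational assumption. Below threshold, estimates of the class probabilities to within a constant factor suffice for decoding, and such estimates are available with an NP oracle [18]. An unconditional version of Theorem 5 would therefore imply $\mathrm P\ne\mathrm{NP}$.

## VIII. Conclusions

Assuming LPN, the ordered phase of the statistical mechanical model can be strictly larger than the region in which a 2D code is efficiently decodable. This happens for the toric code with inhomogeneous local noise of full support, and for inhomogeneous local codes with iid depolarising noise. In the second case the gap can cover nearly the whole range of rates that stabiliser codes can correct. Locality, positivity and a finite correlation length of the noise are thus not enough for a guarantee on efficient decoding.

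The main remaining question is whether spatial homogeneity is enough. Our examples contain structure at scales that grow with $L$, and we do not know whether a strictly positive, translation-invariant noise Hamiltonian of finite range can generate such structure on the toric code. It would also be useful to close the logarithmic gap in the exponent, and to find examples of practical size, since we have made no attempt to optimise the constants.
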